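# On the accuracy of optimal completions of incomplete pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal completion of an incomplete pairwise comparison matrix is unique when the graph of known comparisons is connected. We ask when it leads to the right weights. The known entries are modelled as true ratios with logarithmic errors that are independent, identically distributed, bounded, symmetric and not identically zero. For every connected graph on $n$ vertices, we determine the expectation of the largest logarithmic error of a weight ratio, truncated at 1, up to factors depending only on the error distribution. For the Logarithmic Least Squares Method it is $\min\{1,\tau\}$, where $\tau^2$ is the cover time divided by the number of edges. For the Eigenvector Method it is $\min\{1,\tau+\beta\}$, where $\beta$ is the difference of the extreme degrees divided by $n$. The extra term is a bias: the eigenvector estimates the true weights multiplied by a Katz centrality of the graph. The geometric mean of the right and inverse left eigenvectors removes it. We also find the order of the number of comparisons these methods need, and an asymptotic formula for the random index of every connected graph.

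**Keywords:** Multiple criteria analysis, Incomplete pairwise comparison matrix, Perron eigenvector, Cover time, Random index

## 1 Introduction

A pairwise comparison matrix $\mathbf A=[a_{ij}]$ of order $n$ has positive entries with $a_{ji}=1/a_{ij}$. The entry $a_{ij}$ is a judgement on the ratio of the weights of objects $i$ and $j$. When only some pairs are compared, they form the edges of a graph $G=(V,E)$.

The **Eigenvector Method** (*EM*) [20, 21] fills in the missing entries so that the Perron eigenvalue $\lambda_{max}$ is minimal. We write $\lambda^*$ for the minimum, $\mathbf A^*$ for the optimal completion, and $\mathbf w^{EM}$ for its right Perron vector.

The **Logarithmic Least Squares Method** (*LLSM*) [7, 5] takes the positive vector $\mathbf w^{LLSM}$ minimizing $\sum_{(i,j)\in E}(\log a_{ij}-\log w_i+\log w_j)^2$.

Bozóki, Fülöp and Rónyai [5] proved that each problem has a unique solution exactly when $G$ is connected. They regarded the estimation of weights and inconsistency as the real goal, and left open how many comparisons are necessary. Connectedness does not settle these questions. A long path is connected, but errors accumulate along it.

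Accuracy is usually studied with random multiplicative errors [7]. Genest and Rivest [14] compared the two methods in this way for complete matrices with small errors. Since *LLSM* is linear in the logarithms, its variances are effective resistances; see Tjur [23]. The incomplete *EM* is defined by a nonlinear optimization problem, and the evidence on its accuracy and on its inconsistency thresholds comes mainly from simulations [1, 2, 9].

The closest results on general graphs concern the Bradley–Terry model of binary comparisons. Chen [6] bounds the errors by effective resistances under compatibility conditions. Han, Luo and Xu [15] and Yang and Ma [26] prove uniform consistency when the Laplacian spectral gap exceeds a power of $\log n$. These conditions are sufficient ones. For the methods considered here we obtain matching upper and lower bounds, with no assumption on the spectral gap, the degrees or the range of the true weights.

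All our probabilistic results assume the model of Section 2: the logarithmic errors are independent copies of a bounded, symmetric, nonzero random variable. Constants may depend on its distribution.

The first main result, in Section 3, gives the order of the error of *EM* on every connected graph. All weight ratios are recovered in the limit if and only if the cover time is $o(|E|)$ and the degrees differ by $o(n)$. Under the first condition alone the completed entries are recovered, but the eigenvector favours objects that are central in the questionnaire. Combining the two Perron vectors of $\mathbf A^*$ corrects this.

The second main result, in Section 4, shows that the cover time condition alone characterizes recovery by *LLSM*. Thus the two methods share a uniqueness criterion but have different recovery criteria. For both, a small attainable error $\eta$ costs $\Theta(\eta^{-2}n\log n)$ comparisons.

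The third main result, in Section 5, determines $\lambda^*$ up to an error of bounded mean square. It yields a formula for the random index and gives a reason for its association with the spectral radius of $G$, observed by Ágoston and Csató [2]. Section 6 contains numerical examples, and Section 7 concludes.

## 2 Random errors and graph representation

### 2.1 The error model

Throughout, $n\ge3$ and $G$ is connected. Pairs are written $e=(i,j)$ with $i<j$. For an arbitrary vector $\mathbf w\in\mathbb R^n_+$ of true weights, the known entries are

$$a_{ij}=\frac{w_i}{w_j}\exp(\varepsilon_{ij}),\qquad \varepsilon_{ji}=-\varepsilon_{ij}. \tag{1}$$

The $\varepsilon_e$, $e\in E$, are independent copies of a symmetric random variable $\varepsilon_0$ with $|\varepsilon_0|\le\delta$ and $\mathbb P(\varepsilon_0\neq0)>0$. Put

$$\mu=\mathbb E\exp(\varepsilon_0)=\mathbb E\cosh\varepsilon_0>1 .$$

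The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the distribution of $\varepsilon_0$. Functions and products of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. Moment estimates are asserted for all $q\ge2$.

For $T\subseteq V$ let $\operatorname{osc}_T(y)=\max_{i,j\in T}(y_i-y_j)$, and let $\operatorname{osc}=\operatorname{osc}_V$.

**Definition 1.** The distance of two random positive vectors is

$$D(\mathbf v,\mathbf v')=\mathbb E\min\{1,\operatorname{osc}(\log\mathbf v-\log\mathbf v')\}.$$

It ignores normalization and satisfies the triangle inequality. It tends to zero exactly when the quotients $(v_i/v_j)/(v'_i/v'_j)$ tend to 1 uniformly, in probability.

**Definition 2.** If $\mathbf w^L$ is the left Perron vector of $\mathbf A^*$, let $\mathbf w^{RL}=\sqrt{\mathbf w^{EM}/\mathbf w^L}$.

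Aggregating the two eigenvectors has been suggested for complete matrices; see, e.g., [8].

Replacing $a_{ij}$ by $a_{ij}w_j/w_i$ is a diagonal similarity on all completions. It preserves $\lambda^*$ and divides $\mathbf w^{EM}$, $\mathbf w^{RL}$ and $\mathbf w^{LLSM}$ by $\mathbf w$. We therefore take $\mathbf w=\mathbf 1$ in all probabilistic proofs.

### 2.2 Graph representation

The cover time $t_{cov}$ is the expected number of steps in which simple random walk visits every vertex of $G$, from the worst starting point. With $d_i$ denoting the degrees, define

$$\tau=\sqrt{t_{cov}/|E|},\qquad \beta=(d_{max}-d_{min})/n .$$

Let $\mathbf N$ be the adjacency matrix, $\mathbf J$ the all-ones matrix, and

$$\mathbf M=\mathbf J+(\mu-1)\mathbf N .$$

Let $\Lambda$ and $\mathbf k$ be the Perron eigenvalue and vector of $\mathbf M$, with $|\mathbf k|^2=n$. Then $1/\mu\le k_i\le\mu$. The eigenvalue equation shows that $\mathbf k$ is proportional to $\sum_{l\ge0}((\mu-1)/\Lambda)^l\mathbf N^l\mathbf 1$, which is a Katz centrality [17].

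Let $R_{ij}$ be the effective resistance in $G$, and let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the space of gradients $(y_i-y_j)_{(i,j)\in E}$. Recall that $R_{ij}\ge2/n$, $\Pi_{ee}=R_e$ and $\sum_{e\in E}R_e=n-1$.

The Gaussian free field is a centred Gaussian vector $\zeta$ with $\mathbb E(\zeta_i-\zeta_j)^2=R_{ij}$. Put

$$\gamma(T)=\mathbb E\operatorname{osc}_T(\zeta),\qquad \gamma=\gamma(V),\qquad r=\max_{e\in E}\sqrt{R_e}+\sqrt{(\log n)/n}.$$

The theorem of Ding, Lee and Peres [10] and Sudakov's inequality give, respectively,

$$\gamma\asymp\tau,\qquad r\lesssim\gamma. \tag{2}$$

### 2.3 Known inequalities

Besides textbook inequalities [25], we use four facts.

**(A)** Let $\Delta_eF$ be the change in $F(\varepsilon)$ when the sign of $\varepsilon_e$ is reversed. If $F(-\varepsilon)=-F(\varepsilon)$, then

$$\|F\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_e(\Delta_eF)^2\Big)^{1/2}\Big\|_q .$$

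This is [4, Theorem 2], applied conditionally on the $|\varepsilon_e|$. The conditional mean of $F$ is zero.

**(B)** If $\|Z_i-Z_j\|_q\le\alpha\sqrt{qR_{ij}}+\alpha' qR_{ij}$ for all $i,j,q$, then

$$\|\operatorname{osc}_T(Z)\|_4\lesssim\alpha\gamma(T)+\alpha'\gamma(T)^2 .$$

This is the chaining bound [11, Theorem 3.5]. Talagrand's functionals appearing there satisfy $\gamma_1(T,R)\le\gamma_2(T,\sqrt R)^2$ by their definition, and $\gamma_2(T,\sqrt R)\lesssim\gamma(T)$ by the majorizing measure theorem [22].

**(C)** If a random vector $\xi$ satisfies $\|\langle u,\xi\rangle\|_q\lesssim\sqrt q\,|u|$ for all $u$, then every fixed matrix $B$ satisfies

$$\big\||B\xi|\big\|_q\lesssim\|B\|_F+\sqrt q\,\|B\| .$$

Indeed, for an independent standard normal vector $\nu$ we have $\sqrt q\,\||B\xi|\|_q\asymp\|\langle\nu,B\xi\rangle\|_q\lesssim\sqrt q\,\||B^\top\nu|\|_q$, and Gaussian concentration applies.

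**(D)** If a matrix $B$ has entries in $[1,K]$, with $K$ a constant, and Perron vector $z$, then for every $v>0$

$$\operatorname{osc}(\log z-\log v)\asymp\operatorname{osc}(\log Bv-\log v).$$

This follows from the triangle inequality, since $B$ contracts this projective distance by the factor $(K-1)/(K+1)$, by Birkhoff's theorem [3].

## 3 The accuracy of the eigenvector method

We first put the completion problem in symmetric form. For $y\in\mathbb R^n$, let $\mathbf S(y)$ be the symmetric matrix with entry $\cosh(\log a_{ij}-y_i+y_j)$ where $a_{ij}$ is known, and 1 elsewhere.

**Proposition 1.** The function $\lambda_{max}(\mathbf S(y))$ is convex and has minimum $\lambda^*$. Up to an additive constant, its only minimizer is $y^*=\log\mathbf w^{RL}$. The missing entries of $\mathbf A^*$ are $\exp(y_i^*-y_j^*)$, and

$$\log\mathbf w^{EM}=y^*+\log z, \tag{3}$$

where $z$ is a Perron vector of $\mathbf S(y^*)$.

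The proof uses the classical scaling that equalizes the left and right Perron vectors. The form of the missing entries can also be read off from Harker's derivative formula [16].

**Proof of Proposition 1:** Given $y$, fill the missing entries with $\exp(y_i-y_j)$, and multiply every entry $(i,j)$ by $\exp(y_j-y_i)$. The result is similar to a completion and has symmetric part $\mathbf S(y)$. The Rayleigh quotient of its Perron vector gives $\lambda^*\le\lambda_{max}(\mathbf S(y))$.

Apply the same scaling, with $y=y^*$, to $\mathbf A^*$. Both Perron vectors become $z=\sqrt{\mathbf w^{EM}\mathbf w^L}$. Hence the symmetric part has Perron vector $z$ and eigenvalue $\lambda^*$. Its entries $\cosh(\log a^*_{ij}-y^*_i+y^*_j)$ dominate those of $\mathbf S(y^*)$. The Perron eigenvalue is strictly monotone, so the two matrices are equal.

Finally, $\lambda_{max}(\mathbf S(y))$ is the maximum of $v^\top\mathbf S(y)v$ over positive unit vectors $v$. Each of these functions is strictly convex modulo constants, because $G$ is connected. $\square$

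We normalize by $\sum y_i^*=0$ and $|z|^2=n$. Reversing all errors changes $(y^*,z)$ to $(-y^*,z)$. Thus $y^*$ is centred, and any systematic error in (3) comes from $z$.

**Theorem 1.** In the model (1), for every connected graph and every $\mathbf w$,

$$D(\mathbf w^{EM},\mathbf w)\asymp\min\{1,\tau+\beta\}, \tag{4}$$

$$D(\mathbf w^{EM},\mathbf k\mathbf w)\asymp D(\mathbf w^{RL},\mathbf w)\asymp\min\{1,\tau\}. \tag{5}$$

**Proof of Theorem 1:** We pass to a modified problem with bounded curvature, estimate its sensitivity to the signs of the errors, and compare its solution with a linear function of independent variables. A surrogate objective is also used in [15]. Sensitivity estimates for smooth convex estimators appear in [18], for errors that are smooth functions of Gaussians.

*The modified problem.* Fix a smooth even function $\psi\ge1$ that equals $\cosh$ on $[-\delta-3,\delta+3]$ and is constant outside a bounded interval. Let $K=\max\psi$. Fix a smooth even convex function $\chi$ that vanishes on $[-\delta-2,\delta+2]$ and has $\chi''=2K^2(1+\max|\psi''|)$ outside $[-\delta-3,\delta+3]$. Set

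$$f(t,a,b;s)=2\sqrt{ab}\,\psi(s-t)+\chi(s-t).$$

For $a,b\in[K^{-2},K^2]$ we have $f_{tt}\ge2/K^2$, and all second and third derivatives of $f$ are bounded.

For $y,p\in\mathbb R^n$, let $x(y,p)$ be the vector with one block $x_e=(t_e,p_i,p_j)$ for every pair $e=(i,j)$. Here $t_e=y_i-y_j$ on edges, and we set $t_e=\varepsilon_e=0$ on the other pairs. Let $\tilde{\mathbf S}(y)$ be the symmetric matrix with unit diagonal and entries $\psi(\varepsilon_e-t_e)$. Then

$$F(y):=\max_{p\ge0,\ \sum p_i=n}\ \sum_e f(x_e;\varepsilon_e)=n\lambda_{max}(\tilde{\mathbf S}(y))-n+\sum_e\chi(\varepsilon_e-t_e).$$

The maximizer is the square of the Perron vector, so it lies in $[K^{-2},K^2]^n$. Hence $F$ is strongly convex on $\sum y_i=0$. It is smooth because the Perron eigenvalue is simple. Its minimizer $\tilde y$ is therefore a smooth odd function of $\varepsilon$.

Let $\tilde z$ be the Perron vector of $\tilde{\mathbf S}(\tilde y)$ with $|\tilde z|^2=n$. From now on $p=\tilde z^2$ and $x=x(\tilde y,p)$, and $t\in\mathbb R^E$ is the gradient of $\tilde y$.

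On the open set $\operatorname{osc}(y)<2$, the convex functions $F(y)$ and $n\lambda_{max}(\mathbf S(y))-n$ agree. Consequently,

$$\min\{\operatorname{osc}(\tilde y),\operatorname{osc}(y^*)\}<2\quad\Longrightarrow\quad(\tilde y,\tilde z)=(y^*,z). \tag{6}$$

Let $U=\{x(h,h'):\sum h'_i=0\}$, with orthogonal projection $P$. It acts separately on the $t$-coordinates and the $p$-coordinates. Its nonzero diagonal entries are $R_e$ on the former and $1/n$ on the latter, so all are at most $r^2$.

Let $\Phi$ have the blocks $(f_t,-f_a,-f_b)$, evaluated at $(x_e;\varepsilon_e)$. The optimality conditions in $y$ and $p$ read

$$\Phi(x;\varepsilon)\perp U. \tag{7}$$

Let $H$ be the block diagonal Jacobian of $\Phi$ in $x$. For $u=x(h,h')\in U$ the mixed derivatives cancel, and

$$u^\top Hu=\sum_{e\in E}f_{tt}\,(h_i-h_j)^2+\frac12\sum_{e}\psi(\varepsilon_e-t_e)\sqrt{p_ip_j}\Big(\frac{h'_i}{p_i}-\frac{h'_j}{p_j}\Big)^2\gtrsim|u|^2. \tag{8}$$

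The inequality uses the identity $\sum_{i<j}p_ip_j(h'_i/p_i-h'_j/p_j)^2=n\sum_i(h'_i)^2/p_i$. Thus $\Gamma=(PH|_U)^{-1}P$ satisfies $\|\Gamma\|\lesssim1$, and

$$u\in U,\quad Hu+b\perp U\quad\Longrightarrow\quad u=-\Gamma b. \tag{9}$$

The next lemma controls all sign reversals simultaneously.

**Lemma 1.** For every $\varepsilon\in[-\delta,\delta]^E$, the matrix $X$ with columns $\Delta_ex$, $e\in E$, satisfies $\|X\|\lesssim1$.

**Proof of Lemma 1:** For $0\le\sigma\le1$, obtain $\varepsilon^{e,\sigma}$ from $\varepsilon$ by multiplying $\varepsilon_e$ by $1-2\sigma$. Let $X(\sigma)$ have the columns $X_e=x(\varepsilon^{e,\sigma})-x(\varepsilon)\in U$, with blocks $X_{ge}$. Differentiating (7) in $\sigma$ gives

$$H_{e,\sigma}X'_e+b_e\perp U,$$

where $H_{e,\sigma}$ is the Jacobian at $\varepsilon^{e,\sigma}$, and $b_e$ is bounded and supported on block $e$. By (9), $|X'_e|\lesssim1$.

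Now apply (9) with the matrices $H$ and $\Gamma$ belonging to $\varepsilon$ itself:

$$X'_e=-\Gamma\big(b_e+(H_{e,\sigma}-H)X'_e\big).$$

Write this as $X'=-\Gamma(B+Y)$, where column $e$ of $B$ contains block $e$ of the bracket, and $Y$ contains the other blocks. The columns of $B$ are bounded and have disjoint supports, so $\|B\|\lesssim1$. The third derivatives of $f$ are bounded, so $|Y_{ge}|\lesssim|X_{ge}||X'_{ge}|$. For $v\in\mathbb R^E$, the Cauchy–Schwarz inequality gives

$$|Yv|^2\lesssim\sum_g\Big(\sum_e|X_{ge}|^2\Big)\Big(\sum_e|X'_{ge}|^2v_e^2\Big)\le3\|X\|^2\sum_e|X'_e|^2v_e^2\lesssim\|X\|^2|v|^2 .$$

Hence $\|X'(\sigma)\|\lesssim1+\|X(\sigma)\|$. Since $X(0)=0$, Gronwall's inequality bounds $\|X(1)\|$. $\square$

As $X=PX$, we also have

$$\sum_e|X_{ge}|^2\lesssim r^2\quad\text{for every }g. \tag{10}$$

The vector $t$ is odd in $\varepsilon$, so Lemma 1 and (A) give

$$\|\langle\theta,t\rangle\|_q\lesssim\sqrt q\,|\theta|\qquad(\theta\in\mathbb R^E). \tag{11}$$

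For the unit current flow $\theta$ from $i$ to $j$, we have $\langle\theta,t\rangle=\tilde y_i-\tilde y_j$ and $|\theta|^2=R_{ij}$. By (B),

$$\|\operatorname{osc}_T(\tilde y)\|_4\lesssim\gamma(T). \tag{12}$$

**Lemma 2.** $\|\operatorname{osc}(\log\tilde z-\log\mathbf k)\|_q\lesssim r+\sqrt{q/n}$. The same bound holds for $\max_i|p_i-k_i^2|$.

**Proof of Lemma 2:** The numbers

$$\frac{(\tilde{\mathbf S}\mathbf k)_i}{k_i}=\Lambda+\frac1{k_i}\sum_{e=\{i,j\}\in E}\big(\psi(\varepsilon_e-t_e)-\mu\big)k_j$$

are at least $cn$, and $\psi$ is Lipschitz. By (D), the oscillation in the lemma is $\lesssim\max_i\xi_i$, where

$$\xi_i=\frac1n\Big|\sum_{j:\{i,j\}\in E}(\cosh\varepsilon_{ij}-\mu)k_j\Big|+\Big(\frac1n\sum_{e\ni i}t_e^2\Big)^{1/2}.$$

Apply Hoeffding's inequality to the first term, and (11) and (C), with $t=\Pi t$, to the second. This gives $\|\xi_i\|_q\lesssim r+\sqrt{q/n}$. Now use $\|\max_i\xi_i\|_q\lesssim\max_i\|\xi_i\|_{q+\log n}$.

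Since $|\tilde z|=|\mathbf k|$, every $|\log(\tilde z_i/k_i)|$ is at most the oscillation. The second assertion follows. $\square$

*The linear approximation.* Give each edge the conductance $c_e=2\mu k_ik_j\asymp1$. Let $\theta^{lm}$ be the unit current flow from $l$ to $m$ in this network. Thomson's principle and the maximum principle give

$$R_{lm}\le|\theta^{lm}|^2\lesssim R_{lm},\qquad\max_e|\theta_e^{lm}|\lesssim R_{lm}. \tag{13}$$

By superposition, there is a linear map $L:\mathbb R^E\to\mathbb R^n$ with $L(\xi)_l-L(\xi)_m=\langle\theta^{lm},\xi\rangle$. Put

$$Z=\tilde y-L(\mu^{-1}\sinh\varepsilon).$$

**Lemma 3.** $\|Z_l-Z_m\|_q\lesssim r\sqrt{qR_{lm}}+qR_{lm}$.

**Proof of Lemma 3:** The vector $\phi_g=\theta^{lm}_g/c_g$ is a gradient, so (7) gives $\sum_{g\in E}\phi_gf_t(x_g;\varepsilon_g)=0$. Let $\bar x=x(0,\mathbf k^2)$ and

$$\Psi_g=f_t(x_g;\varepsilon_g)-f_t(\bar x_g;\varepsilon_g)-c_gt_g .$$

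Since $f_t(\bar x_g;\varepsilon_g)=-c_g\mu^{-1}\sinh\varepsilon_g$, we obtain $Z_l-Z_m=-\sum_g\phi_g\Psi_g$.

As a function of $x_g$, where $g=(i,j)$, the term $\Psi_g$ vanishes at $\bar x_g$ and has bounded first and second derivatives. Its gradient at $\bar x_g$ is

$$\omega_g=\Big(2k_ik_j(\cosh\varepsilon_g-\mu),\ -\frac{k_j}{k_i}\sinh\varepsilon_g,\ -\frac{k_i}{k_j}\sinh\varepsilon_g\Big).$$

These vectors are independent, bounded and centred. Write the gradient at $x_g$ as $\omega_g+\omega_g'$, where $|\omega'_g|\lesssim|x_g-\bar x_g|$. For $g\ne e$, Taylor's formula gives

$$\Delta_e\Psi_g=\langle\omega_g+\omega'_g,X_{ge}\rangle+O(|X_{ge}|^2).$$

For $g=e$ the same holds with the additional error $O(|x_e-\bar x_e|+|X_{ee}|)$. By Lemma 1 and (10),

$$\sum_e\Big(\sum_g|\phi_g||X_{ge}|^2\Big)^2\le\sum_e|X_e|^2\sum_g\phi_g^2|X_{ge}|^2\lesssim r^2|\phi|^2 .$$

Let $\phi\omega$ have the blocks $\phi_g\omega_g$ on edges and zero elsewhere. Using $X^\top=X^\top P$ and Lemma 1 for the linear terms, we get

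$$\Big(\sum_e\big(\Delta_e(Z_l-Z_m)\big)^2\Big)^{1/2}\lesssim|P(\phi\omega)|+|\phi t|+|\phi|\big(r+\max_i|p_i-k_i^2|\big).$$

By (C), the first two terms have $L^q$ norm $\lesssim r|\phi|+\sqrt q\max_g|\phi_g|$. Lemma 2 bounds the third. In view of (13) and $R_{lm}\ge2/n$, the total is $\lesssim r\sqrt{R_{lm}}+\sqrt q\,R_{lm}$. Since $Z$ is odd, (A) completes the proof. $\square$

The following comparison is an instance of Talagrand's principle that Bernoulli processes with small coefficients behave like Gaussian ones [22, Chapter 5].

**Lemma 4.** Let the $\xi_e$ be independent, identically distributed and symmetric, with $\mathbb E|\xi_e|\asymp1$. If $\gamma(T)\le1$, then $\mathbb E\operatorname{osc}_TL(\xi)\gtrsim\gamma(T)$.

**Proof of Lemma 4:** Let the $\nu_e$ be independent standard normal variables. By (13) and the Sudakov–Fernique inequality, $\mathbb E\operatorname{osc}_TL(\nu)\ge\gamma(T)$.

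Write $\nu=\nu'+\nu''$ with $\nu'_e=\nu_e1_{\{|\nu_e|\le a\}}$. The subexponential norm $\alpha(a)$ of $\nu''_e$ tends to zero as $a\to\infty$. Bernstein's inequality and (13) give

$$\|\langle\theta^{lm},\nu''\rangle\|_q\lesssim\alpha(a)\big(\sqrt{qR_{lm}}+qR_{lm}\big).$$

By (B), a sufficiently large constant $a$ ensures $\mathbb E\operatorname{osc}_TL(\nu'')\le\gamma(T)/2$. The function $\operatorname{osc}_TL(\cdot)$ is a seminorm. For independent uniform signs $s_e$, the contraction principle and Jensen's inequality therefore give

$$\frac{\gamma(T)}2\le\mathbb E\operatorname{osc}_TL(\nu')\le a\,\mathbb E\operatorname{osc}_TL(s)\le\frac a{\mathbb E|\xi_e|}\,\mathbb E\operatorname{osc}_TL(\xi).\qquad\square$$

**Lemma 5.** $\mathbb E\min\{1,\operatorname{osc}(\tilde y)\}\gtrsim\min\{1,\gamma\}$.

**Proof of Lemma 5:** We choose a small constant $\eta\in(0,1)$ and then a large constant $n_0$.

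*Case 1: $r\le\eta/2$.* If $\gamma\le\eta$, take $T=V$. Otherwise, grow $T$ from one vertex by adding a neighbour at each step. A step increases $\gamma(T)$ by at most $r$, so we can stop with $\eta/2\le\gamma(T)\le\eta$. In both situations, Lemmas 3 and 4 and (B) give

$$\mathbb E\operatorname{osc}_T(\tilde y)\ge c\gamma(T)-C\big(r+\gamma(T)\big)\gamma(T)\ge c\gamma(T)/2,$$

provided that $\eta$ is small enough. By (12) and the Paley–Zygmund inequality, $\operatorname{osc}_T(\tilde y)\ge c\gamma(T)/4$ with probability bounded away from zero. This proves the claim.

*Case 2: $r>\eta/2$ and $n\ge n_0$.* Some edge has $R_e\ge\eta^2/16$. The vector $u=\partial x/\partial\varepsilon_e$ satisfies $Hu+b\perp U$, where $b$ is bounded, is supported on block $e$, and has $t$-coordinate $-f_{tt}$. Thus $1\gtrsim|u|\gtrsim|Pb|\gtrsim\sqrt{R_e}$. The $p$-coordinates of $u$ are $O(n^{-1/2})$, so (8) gives

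$$cR_e\le u^\top Hu=-\langle b,u\rangle\le f_{tt}\,\frac{\partial t_e}{\partial\varepsilon_e}+\frac C{\sqrt n}.$$

For large $n_0$, we obtain $\partial t_e/\partial\varepsilon_e\gtrsim1$ everywhere. Hence $|\Delta_et_e|\gtrsim|\varepsilon_e|$. Reversing $\varepsilon_e$ preserves the distribution, so $\mathbb E\min\{1,|t_e|\}\gtrsim1$.

*Case 3: $n<n_0$.* There are finitely many graphs, so it suffices that $\mathbb P(\tilde y\ne0)>0$. If $\tilde y=0$, then (7) implies $\sum_{j}\tilde z_j\sinh\varepsilon_{1j}=0$. This fails when all errors at vertex 1 are positive. $\square$

We can now finish the proof of Theorem 1. By (6), (12) and Lemma 5,

$$D(\mathbf w^{RL},\mathbf 1)\asymp\min\{1,\gamma\}.$$

Also, by (6), (12), Lemma 2 and (2),

$$D(z,\mathbf k)\le\mathbb P(\operatorname{osc}(\tilde y)\ge2)+\mathbb E\operatorname{osc}(\log\tilde z-\log\mathbf k)\lesssim\gamma .$$

The row sums of $\mathbf M$ are $n+(\mu-1)d_i$, so (D) gives $D(\mathbf k,\mathbf 1)\asymp\beta$. With (2) and (3), these estimates prove all the upper bounds.

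For the remaining lower bounds, fix $\mathbf v>0$ and put $u=\log z-\log\mathbf v$. The vectors $u+y^*$ and $u-y^*$ have the same distribution. The mean of their oscillations dominates both $\operatorname{osc}(y^*)$ and $\operatorname{osc}(u)$. Therefore

$$\max\{D(\mathbf w^{RL},\mathbf 1),\,D(z,\mathbf v)\}\le2D(\mathbf w^{EM},\mathbf v).$$

Taking $\mathbf v=\mathbf k$ completes (5). Taking $\mathbf v=\mathbf 1$ shows that both $\min\{1,\gamma\}$ and $D(z,\mathbf 1)$ are $\lesssim D(\mathbf w^{EM},\mathbf 1)$. Since $\beta\lesssim D(z,\mathbf k)+D(z,\mathbf 1)$, this completes (4). $\square$

**Corollary 1.** Fix the error distribution in (1), and take any sequence of connected graphs and true weights. Then $D(\mathbf w^{EM},\mathbf w)\to0$ if and only if

$$t_{cov}=o(|E|)\qquad\text{and}\qquad d_{max}-d_{min}=o(n).$$

The first condition alone is equivalent to $D(\mathbf w^{RL},\mathbf w)\to0$. By Proposition 1, it implies that the largest relative error of a completed entry tends to zero in probability.

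## 4 The accuracy of the Logarithmic Least Squares Method

**Theorem 2.** In the model (1), for every connected graph and every $\mathbf w$,

$$D(\mathbf w^{LLSM},\mathbf w)\asymp\min\{1,\tau\}.$$

**Proof:** Define $L$ as in Section 3, but with unit conductances. The normal equations give $\log\mathbf w^{LLSM}=L(\varepsilon)$ up to a constant, with gradient $\Pi\varepsilon$. Hoeffding's inequality and (B) yield (12) for this vector, and hence the upper bound.

For the lower bound, repeat the proof of Lemma 5. Lemma 4 used only (13), so it applies directly in Case 1, with no remainder term. In Case 2 the derivative equals $\Pi_{ee}=R_e$. This derivative is always positive, which also settles Case 3. $\square$

**Corollary 2.** In the model (1), there are constants $\eta_0,C>0$ with the following property whenever $C\sqrt{(\log n)/n}\le\eta\le\eta_0$. For each of $\mathbf w^{EM}$, $\mathbf w^{RL}$ and $\mathbf w^{LLSM}$, the least number of edges of a connected graph giving distance at most $\eta$ from $\mathbf w$ is $\asymp\eta^{-2}n\log n$.

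**Proof:** For small $\eta_0$, distance at most $\eta$ forces $\tau\lesssim\eta$. Every connected graph has $t_{cov}\gtrsim n\log n$ [12], which gives the lower bound.

Conversely, select each pair independently with probability $d/n$, where $d=C_1\eta^{-2}\log n$ and $C_1$ is large. Taking $C\ge\sqrt{C_1}$ ensures $d\le n$. By the scalar and matrix Chernoff bounds [24, Section 5.3], with positive probability $|E|\lesssim nd$, $\beta\lesssim\sqrt{(\log n)/n}$, and the Laplacian spectral gap is at least $d/2$. Then all resistances are at most $4/d$, so $\gamma+\beta\lesssim\sqrt{(\log n)/d}=\eta/\sqrt{C_1}$. $\square$

## 5 The optimal eigenvalue and the random index

**Theorem 3.** In the model (1), every connected graph satisfies

$$\|\lambda^*-\Lambda\|_2\lesssim1. \tag{14}$$

If $G$ is also $d$-regular, then $\Lambda=n+(\mu-1)d$ and

$$\mathbb E\lambda^*=\Lambda-\frac{\mathbb E\sinh^2\varepsilon_0}{\mu}+\frac d\Lambda\operatorname{Var}(\cosh\varepsilon_0)+O(\tau). \tag{15}$$

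For $\mathbf w=\mathbf 1$, both statements remain true if the missing entries are restricted to $[1/9,9]$.

The eigenvalue expansions below follow the idea of Füredi and Komlós [13]. The additional task is to control the gain from optimizing the missing entries, for which we use an offset contraction argument as in [19].

**Proof of Theorem 3:** Put $v=\mathbf k/\sqrt n$. For $u\perp v$,

$$u^\top(\Lambda \mathbf I-\mathbf M)u=\sum_{i<j}m_{ij}k_ik_j\Big(\frac{u_i}{k_i}-\frac{u_j}{k_j}\Big)^2\gtrsim\sum_{i<j}(u_ik_j-u_jk_i)^2=n|u|^2. \tag{16}$$

*Upper bound in (14).* Fill all missing entries with 1, and write this completion as $\mathbf M+W$. Each triangular part of $W$ has independent, bounded, centred entries. Hence $\mathbb E\|W\|^4\lesssim n^2$ [25, Theorem 4.4.5]. The variable $Q=v^\top Wv$ has mean zero and bounded variance.

Let $\lambda$ be the Perron eigenvalue of this completion, and write its Perron vector as $v+u$ with $u\perp v$. The components of this vector have bounded ratios, so $|v+u|\lesssim1$. We have

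$$\lambda-\Lambda=v^\top W(v+u),\qquad(\Lambda \mathbf I-\mathbf M)u=W(v+u)+(\Lambda-\lambda)(v+u).$$

With (16), these give $|u|\lesssim\|W\|/n$. Thus $\lambda^*\le\lambda\le\Lambda+Q+C\|W\|^2/n$.

*Lower bound in (14).* Let $t^*$ be the gradient of $y^*$, and let $\alpha_e=2k_ik_j\cosh\varepsilon_e\asymp1$. By Proposition 1,

$$\lambda^*\ge v^\top\mathbf S(y^*)v=\Lambda+Q-\frac1n\sum_{e\in E}\alpha_e\big[\tanh\varepsilon_e\sinh t^*_e-(\cosh t^*_e-1)\big].$$

Let $h$ be $\sinh$ clipped to $[-1,1]$. It is Lipschitz, and $|\sinh-h|\le\cosh-1$. Since $|\tanh\varepsilon_e|\le\tanh\delta<1$, the last sum is at most

$$Y=\sup_{u=\Pi u}\Big\{\sum_e\alpha_e\tanh\varepsilon_e\,h(u_e)-c|u|^2\Big\}\ge0 .$$

Condition on the $|\varepsilon_e|$. The summands then have the form $s_eh_e(u_e)$, with independent signs $s_e$ and $C$-Lipschitz functions $h_e$. If $\Theta$ collects all the other terms, averaging over one sign gives

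$$\tfrac12\sup_{u,u'}\{h_e(u_e)-h_e(u'_e)+\Theta(u)+\Theta(u')\}.$$

By the symmetry between $u$ and $u'$, this does not decrease when $h_e(u_e)$ is replaced by $Cu_e$. Making these replacements one at a time, we find

$$\mathbb EY\le\mathbb E\sup_{u=\Pi u}\{C\langle s,u\rangle-c|u|^2\}=\frac{C^2}{4c}(n-1).$$

Changing one error changes $Y$ by $O(1)$, so $\operatorname{Var}Y\lesssim|E|\le n^2$ by the Efron–Stein inequality. Hence $\|Y\|_2\lesssim n$, and (14) follows.

*Proof of (15).* Now $\mathbf k=\mathbf 1$. Let $t$ again be the gradient of $\tilde y$, and put $\ell=\mu^{-1}\Pi\sinh\varepsilon$. By (C) and Lemma 3,

$$\big\||t|\big\|_4+\big\||\ell|\big\|_4\lesssim\sqrt n,\qquad\mathbb E|t-\ell|^2\lesssim r^2n. \tag{17}$$

On the event $\Omega=\{\operatorname{osc}(\tilde y)<2\}$ we have $y^*=\tilde y$. Write $W_0=\mathbf S(0)-\mathbf M$, $W_1=\mathbf S(\tilde y)-\mathbf S(0)$ and $W_2=[\sinh\varepsilon_{ij}]$. The matrices $W_0$ and $W_2$ are the symmetric and skew parts of $W$. Let $B$ be the pseudoinverse of $\Lambda\mathbf I-\mathbf M$, so that $\|B\|\lesssim1/n$ by (16). Second-order perturbation of a simple eigenvalue gives, on $\Omega$,

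$$\lambda^*=\Lambda+Q+v^\top W_1v+v^\top(W_0+W_1)B(W_0+W_1)v+O\big(\|W_0+W_1\|^3/n^2\big).$$

On $\Omega$, the entries of $W_1$ are $-t_e\sinh\varepsilon_e+\frac12t_e^2\cosh\varepsilon_e+O(|t_e|^3)$. In particular, $\|W_1\|\lesssim|t|$ and

$$(W_1\mathbf 1)_i=(W_2\tilde y)_i-\tilde y_i(W_2\mathbf 1)_i+O\Big(\sum_{e\ni i}t_e^2\Big).$$

Thus $|W_1v|\lesssim\operatorname{osc}(\tilde y)(\|W_2\|+|t|)$. Define

$$\Xi=Q+\frac1n\Big(\sum_et_e^2\cosh\varepsilon_e-2\mu\langle t,\ell\rangle\Big)+v^\top W_0BW_0v .$$

Hölder's inequality, (12) and (17) give $\mathbb E\,1_\Omega|\lambda^*-\Lambda-\Xi|\lesssim\gamma$. The same bound holds on $\Omega^c$, because $\mathbb P(\Omega^c)\lesssim\gamma^2$ and both $\lambda^*-\Lambda$ and $\Xi$ are bounded in $L^2$.

It remains to compute $\mathbb E\Xi$. By (17), replacing $t$ by $\ell$ costs $O(r)$. Independence gives

$$\mathbb E|\ell|^2=(n-1)\mu^{-2}\,\mathbb E\sinh^2\varepsilon_0,\qquad\mathbb E(\ell_e^2\cosh\varepsilon_e)=\mu\,\mathbb E\ell_e^2+O(R_e^2).$$

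Hence the middle term of $\Xi$ has mean $-\mu^{-1}\mathbb E\sinh^2\varepsilon_0+O(r)$.

The covariance matrix of $W_0v$ is $n^{-1}\operatorname{Var}(\cosh\varepsilon_0)(d\mathbf I+\mathbf N)$. If $\rho_2,\dots,\rho_n$ are the eigenvalues of $\mathbf N$ on $\mathbf 1^\perp$, the last term of $\Xi$ has mean

$$\frac{\operatorname{Var}(\cosh\varepsilon_0)}n\sum_{i\ge2}\frac{d+\rho_i}{\Lambda-(\mu-1)\rho_i}=\frac d\Lambda\operatorname{Var}(\cosh\varepsilon_0)+O(n^{-1/2}),$$

since $\sum|\rho_i|\le n\sqrt d$. Together with (2), this proves (15).

Finally, the restricted optimum lies between $\lambda^*$ and $\lambda$, so it satisfies (14). It equals $\lambda^*$ on $\Omega$, because $\exp(2)<9$, so it satisfies (15) as well. $\square$

The random index $RI(G)$ of [2] is the mean of $(\lambda^*-n)/(n-1)$ when the known entries are independent and uniform on $\{1/9,\dots,1/2,1,2,\dots,9\}$, and the missing ones are restricted to $[1/9,9]$. This is the model (1) with $\mathbf w=\mathbf 1$.

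**Corollary 3.** With $\kappa=1.7546\ldots$, uniformly over connected graphs,

$$RI(G)=\frac{\lambda_{max}(\mathbf J+\kappa\mathbf N)-n}{n-1}+O\Big(\frac1n\Big).$$

With $\kappa_1=2.867\ldots$ and $\kappa_2=1.310\ldots$, uniformly over connected $d$-regular graphs,

$$RI(G)=\frac1{n-1}\Big(\kappa d-\kappa_1+\frac{\kappa_2d}{n+\kappa d}\Big)+O\Big(\frac\tau n\Big). \tag{18}$$

Here $\kappa$, $\kappa_1$ and $\kappa_2$ are the values of $\mu-1$, $\mu^{-1}\mathbb E\sinh^2\varepsilon_0$ and $\operatorname{Var}(\cosh\varepsilon_0)$ for this scale.

**Remark 1.** If $\rho(G)$ is the spectral radius, the Rayleigh and Weyl inequalities give

$$2\kappa|E|/n\le\lambda_{max}(\mathbf J+\kappa\mathbf N)-n\le\kappa\rho(G),$$

with equality for regular graphs. This links the random index to the spectral radius, as observed in [2]. The parameter that determines it to within $O(1/n)$ is the Perron eigenvalue of $\mathbf J+\kappa\mathbf N$.

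## 6 Numerical examples

**Example 1.** Let two reference objects be compared with four others:

$$\mathbf A=\begin{pmatrix}1&*&2&2&1/2&1/2\\ *&1&1/2&1/2&2&2\\ 1/2&2&1&*&*&*\\ 1/2&2&*&1&*&*\\ 2&1/2&*&*&1&*\\ 2&1/2&*&*&*&1\end{pmatrix}.$$

The known entries of each row have product 1, so *LLSM* gives equal weights. The Perron vector of $\mathbf S(0)$ is constant on each of the two classes, which makes $y=0$ stationary in Proposition 1. Hence all completed entries are 1, and $\mathbf w^{RL}$ also gives equal weights. However, $\lambda^*=3+\sqrt{13.5}$, and *EM* gives $0.1742$ to each reference object and $0.1629$ to each of the others.

**Example 2.** Compare $d$ reference objects with each of $n-d$ others, where $d/\log n\to\infty$ and $d/n\to0$. All resistances are at most $2/d$, so $\tau\to0$. The two values $k',k''$ of $\mathbf k$, on reference and other objects respectively, satisfy

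$$\Lambda k'=dk'+\mu(n-d)k'',\qquad\Lambda k''=\mu dk'+(n-d)k''.$$

Thus $k'/k''\to\mu$. By (5), *EM* inflates every reference object by the factor $\mu$ in the limit.

If each judgement is the true ratio times $1/2$, $1$ or $2$ with equal probabilities, then $\mu=7/6$. A reference object whose true weight is 10% below that of a non-reference object is then ranked above it by *EM* with probability tending to 1. Both $\mathbf w^{LLSM}$ and $\mathbf w^{RL}$ rank the two correctly with probability tending to 1.

**Example 3.** Table 1 compares the main term of (18), for $d=n-1$, with the simulated random indices reported in [9].

| $n$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|
| Formula (18) | 1.270 | 1.352 | 1.410 | 1.453 | 1.487 |
| Simulation | 1.249 | 1.341 | 1.404 | 1.451 | 1.486 |

Table 1. The random index of complete matrices

## 7 Conclusion

Under independent, identically distributed, bounded and symmetric logarithmic errors, the accuracy of *LLSM* is determined by the cover time per edge. The Eigenvector Method has a second source of error, the spread of the degrees. It arises when the right eigenvector is read from the completed matrix, and it is removed by using $\mathbf w^{RL}$, at the cost of one more eigenvector computation.

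Our constants have not been optimized, so the theorems give orders of magnitude and no numerical guarantees for small matrices. The lower bounds concern the three weight vectors studied here, not every possible estimator. Unbounded or asymmetric errors and adaptively chosen comparisons are outside the model.
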